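# Mixing in Time but not in Space on Transitive Graphs of Exponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the Glauber dynamics of a spin system on $\mathbb Z^d$ mixes in $O(n\log n)$ steps in every region and under every boundary condition, then the system has strong spatial mixing. The proof extends to graphs of sub-exponential growth. We show that, among vertex-transitive graphs, the implication holds on no others. Every vertex-transitive graph of exponential growth carries a nearest-neighbor system, with a single finite symmetric pair potential, that mixes optimally in time although the joint influence of distant boundary spins does not tend to zero. On every Cayley graph containing a Lipschitz copy of the binary tree, we also construct a translation-invariant nearest-neighbor system, with direction-dependent potentials, that mixes optimally in time and has more than one Gibbs measure. This includes all solvable groups of exponential growth, so amenability cannot replace the growth hypothesis.

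## 1 Introduction

A *spin system* assigns one of finitely many spins to each site of a graph, with probabilities governed by interactions between neighbors. Once the spins outside a finite region are fixed, the interactions determine a *Gibbs distribution* inside it. The *Glauber dynamics* samples this distribution by repeatedly resampling a random site.

On $\mathbb Z^d$, fast convergence of the dynamics (*temporal mixing*) is equivalent to fast decay of boundary influence (*spatial mixing*). This is due to Stroock and Zegarlinski [21] and was refined by Martinelli and Olivieri [18]. Dyer, Sinclair, Vigoda and Weitz [11] gave a coupling proof that temporal mixing implies spatial mixing. They observed that it needs only sub-exponential growth of balls, and that the conclusion fails for the Ising model on a regular tree [3] (see also [19]). Sub-exponential growth has since been a standard hypothesis [5, 23]. On general bounded-degree graphs, optimal temporal mixing is now known to be equivalent to *spectral independence*, an $\ell^2$ bound on correlations [1, 4, 9]. That equivalence does not say when the influence of the boundary must decay.

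We ask: *on which graphs does temporal mixing imply spatial mixing for every spin system?* The counterexamples known to us are on non-amenable graphs, where the boundary of a region is comparable to its volume. Between these and the graphs of sub-exponential growth lie the amenable graphs of exponential growth, such as Cayley graphs of the lamplighter group. On such a Cayley graph, optimal temporal mixing forces a unique translation-invariant Gibbs measure (see the end of Sect. 5). One might therefore expect amenability to be the true hypothesis.

We show that growth is the true hypothesis: on a vertex-transitive graph, the implication holds if and only if the growth is sub-exponential. We also show that on many amenable groups even uniqueness of the Gibbs measure can fail.

Both results exploit one gap. Suppose each site interacts with one parent and $k$ children, with strength $w$. Temporal mixing needs $w\sqrt k$ to be small, while influence from the children persists when $wk$ is large. The difficulty is that the potentials must be the same everywhere, so they cannot single out a tree, and that temporal mixing must hold under *all* boundary conditions. In our first system the boundary condition describes a tree, and the spins check the description before using it. In the second, the tree is part of the configuration, and the children of each site tell it where its parent is.

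The results have two limits. The first system loses spatial mixing in specially shaped regions, and we make no claim about its Gibbs measures on the whole graph. The second needs direction-dependent potentials and a Lipschitz binary tree. Whether every group of exponential growth contains such a tree is a question going back to Rosenblatt [20] (see [14]), and we do not settle it.

Section 2 gives definitions and results, and Sect. 3 collects the tools. The two constructions occupy Sects. 4 and 5.

## 2 Definitions and statements of results

### 2.1 Graphs and spin systems

Let $G$ be an infinite connected graph of finite maximum degree $\Delta$. A vertex-transitive graph has *sub-exponential growth* if its balls of radius $r$ have $e^{o(r)}$ sites, and *exponential growth* otherwise. Groups are infinite and finitely generated. We say that $G$ *contains a Lipschitz binary tree* if the vertices of the infinite rooted binary tree can be mapped injectively into $G$ with adjacent vertices at bounded distance.

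A spin system consists of a finite spin space $S$, a self potential $W:S\to\mathbb R$, and pair potentials $U_{uv}:S\times S\to\mathbb R$ on the edges, with $U_{uv}(s,t)=U_{vu}(t,s)$. There are no hard constraints. For a finite set $\Psi$ and a configuration $\tau$ outside it, the Gibbs distribution is
$$\mu_\Psi^\tau(\sigma)\ \propto\ \exp\Big(-\sum_{\{u,v\}\cap\Psi\neq\emptyset}U_{uv}(\sigma_u,\sigma_v)-\sum_{v\in\Psi}W(\sigma_v)\Big),$$
where the first sum is over edges and $\sigma=\tau$ outside $\Psi$. A *Gibbs measure* is a measure on configurations of $G$ with these conditional distributions.

We consider two classes. A system is *homogeneous* if all $U_{uv}$ equal one symmetric function $U$. This is the class studied in [11]. A system on a Cayley graph is *invariant* if $U_{gu,gv}=U_{uv}$ for every group element $g$.

### 2.2 Temporal and spatial mixing

A step of the Glauber dynamics picks a uniform site of $\Psi$ and resamples its spin conditionally on all the others. We write $n=|\Psi|$, and $\|\cdot\|_\Lambda$ for total variation distance between marginals on $\Lambda\subseteq\Psi$.

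**Definition 2.1.** *A system has* optimal temporal mixing *if there are $b,c>0$ such that $\|X_{kn}-Y_{kn}\|_\Psi\le bne^{-ck}$ for all $\Psi$ and $\tau$, all instances $(X_t),(Y_t)$ of the dynamics, and all integers $k\ge1$. It has* projected optimal mixing *if the constants can be chosen so that $\|X_{kn}-Y_{kn}\|_\Lambda\le b|\Lambda|e^{-ck}$ for all $\Lambda\subseteq\Psi$.*

**Definition 2.2.** *A system has* strong spatial mixing *if there are $\alpha,\beta>0$ such that, whenever $\Lambda\subseteq\Psi$ and $\tau,\tau'$ differ only on a set $F$,*
$$\|\mu_\Psi^\tau-\mu_\Psi^{\tau'}\|_\Lambda\le\beta|\Lambda|e^{-\alpha\,\mathrm{dist}(\Lambda,F)}.$$

**Remark:** This is the usual definition on general graphs [24], and the one discussed at the end of Sect. 4 of [11]. Definition 2.2 of [11] takes $|F|=1$. The two forms are equivalent under sub-exponential growth. In general the single-site form is much weaker: it holds for the Ising model on a tree at every temperature.

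### 2.3 Results

**Theorem 2.3.** *For a vertex-transitive graph $G$, the following are equivalent.*

1. *$G$ has sub-exponential growth.*
2. *Every homogeneous system on $G$ with optimal temporal mixing has projected optimal mixing.*
3. *Every homogeneous system on $G$ with optimal temporal mixing has strong spatial mixing.*

The new part is that 3 implies 1. We prove it in a stronger form.

**Theorem 2.4.** *Let $G$ be vertex-transitive, of degree $\Delta$ and exponential growth. There is a homogeneous system such that:*

(a) *It has optimal temporal mixing on every graph of maximum degree at most $\Delta$.*

(b) *On $G$, for every $N$, there are a finite set $\Psi$, a site $o\in\Psi$, and boundary conditions $\tau^+,\tau^-$ differing only at distance at least $N$ from $o$, with $\|\mu_\Psi^{\tau^+}-\mu_\Psi^{\tau^-}\|_{\{o\}}\ge\frac12$.*

Our second construction has a phase transition on the whole graph.

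**Theorem 2.5.** *Every Cayley graph containing a Lipschitz binary tree carries an invariant system that has optimal temporal mixing and more than one Gibbs measure.*

Both systems also satisfy a logarithmic Sobolev inequality, uniformly in $\Psi$ and $\tau$.

The hypothesis of Theorem 2.5 says that the group is not supramenable [14]. It holds for non-amenable groups, and for groups containing a free subsemigroup on two generators. An elementary amenable or linear group either contains such a subsemigroup or is virtually nilpotent [10, 20, 22], and in the second case it has polynomial growth. Strong spatial mixing implies uniqueness, so Theorem 2.5 and Proposition 3.1 below give the following.

**Corollary 2.6.** *On a Cayley graph of an elementary amenable (for example, solvable) or linear group, optimal temporal mixing implies uniqueness of the Gibbs measure for every invariant system if and only if the group is virtually nilpotent.*

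## 3 Preliminaries

### 3.1 The Known Direction

**Proposition 3.1** ([11, Sect. 4])**.** *On any bounded-degree graph, projected optimal mixing implies strong spatial mixing. On a vertex-transitive graph of sub-exponential growth, optimal temporal mixing implies projected optimal mixing.*

The first statement is the proof of Theorem 2.3 of [11], with the remarks that follow it. The second is their Lemma 4.1, with the volume of the radius-$O(k)$ neighborhood of $\Lambda$ bounded by $|\Lambda|e^{o(k)}$. Neither proof uses homogeneity. Thus Theorem 2.3 follows from Theorem 2.4.

### 3.2 From Variance Bounds to Mixing Time

Write $\mathrm{osc}\,f=\max f-\min f$. We write $\mathrm{Var}_v$ and $\mathrm{Ent}_v$ for variance and entropy conditional on all spins except the one at $v$.

**Lemma 3.2.** *Suppose that for some $C$, for all $\Psi,\tau$ and all functions $f_v:S\to\mathbb R$,*
$$\mathrm{Var}_{\mu_\Psi^\tau}\Big(\sum_{v\in\Psi}f_v(\sigma_v)\Big)\le C\sum_{v\in\Psi}(\mathrm{osc}\,f_v)^2.\tag{1}$$
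*Then the system has optimal temporal mixing and a uniform logarithmic Sobolev inequality.*

**Proof:** We use the following theorem of Chen, Liu and Vigoda [9] and Blanca et al. [4]. Let $\mu$ be a Gibbs distribution without hard constraints on a finite graph of maximum degree $\Delta$. Suppose that, after conditioning on any set of spins, the remaining single-site probabilities are at least $b_0$ and
$$\mathrm{Var}\Big(\sum_vf_v\Big)\le C_0\sum_v\mathrm{Var}(f_v)$$
for all single-site functions $f_v$ (this is spectral independence). Then $\mathrm{Ent}_\mu f\le C_1\sum_v\mu[\mathrm{Ent}_vf]$ for all $f\ge0$, where $C_1=C_1(\Delta,b_0,C_0)$.

Our potentials are bounded, so a uniform $b_0$ exists, and $\mathrm{Var}(f_v)\ge\frac{b_0}2(\mathrm{osc}\,f_v)^2$. Conditioning only changes $\Psi$ and $\tau$, so (1) supplies the hypothesis.

The conclusion implies that each step contracts relative entropy by a factor $1-1/(C_1n)$. The initial relative entropy is at most $n\log(1/b_0)$, and Pinsker's inequality gives optimal temporal mixing. The logarithmic Sobolev inequality follows from $\mathrm{Ent}_v(f^2)\le C(b_0)\mathrm{Var}_vf$. ■

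### 3.3 A Criterion for the Spectral Gap

The next lemma lets us consider only the interactions present in one configuration at a time. Its proof squares the generator, a standard device [7, 15]. For two-spin systems, a criterion in terms of a small discrete Hessian appears in [1]. All matrix norms below are $\ell^2$ operator norms.

Let $\mu\propto e^\Phi$ be a distribution on a finite product $\Sigma^V$, and fix $0\in\Sigma$. Write $x^u$ for $x$ with its $u$-th coordinate replaced by $0$. Put $h_{uu}=0$ and, for $u\ne v$,
$$h_{uv}(x)=\Phi(x)-\Phi(x^u)-\Phi(x^v)+\Phi((x^u)^v).$$

**Lemma 3.3.** *If the matrix $(|h_{uv}(x)|)$ has norm at most $\frac1{10}$ for every $x$, then $\mathrm{Var}_\mu f\le2\sum_v\mu[\mathrm{Var}_vf]$ for every $f$.*

**Proof:** Let $F_v$ be $f$ minus its conditional expectation given all coordinates except $v$. Fix $u\neq v$, condition on the other coordinates, and write $h=h_{uv}$. The probability measure $\nu\propto e^{-h}\mu$ is a product measure in $(x_u,x_v)$. Let $P_u,P_v$ be the commuting orthogonal projections in $L^2(\nu)$ that average over $x_u$ and $x_v$, and let $Q=(I-P_u)(I-P_v)$.

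We have $P_u(e^hF_u)=P_v(e^hF_v)=0$. Also $Q(F_u-F_v)=0$, because $F_u-F_v$ is a function of $x_u$ plus a function of $x_v$. Using $\langle y,z\rangle\ge-\frac14\|y-z\|^2$, we get
$$\langle e^hF_u,e^hF_v\rangle_\nu=\langle Qe^hF_u,Qe^hF_v\rangle_\nu\ge-\tfrac14\big\|(e^h-1)(F_u-F_v)\big\|_\nu^2.$$
In terms of $\mu$, and since $|h|\le\frac1{10}$, this gives
$$\begin{aligned}\mu[F_uF_v]&\ge-\mu[(e^h-1)F_uF_v]-\tfrac14\mu\big[e^{-h}(e^h-1)^2(F_u-F_v)^2\big]\\&\ge-2\mu\big[|h|\,|F_u|\,|F_v|\big]-\mu\big[h^2(F_u^2+F_v^2)\big].\end{aligned}$$

Remove the conditioning and sum over ordered pairs. Each row of $(h_{uv})$ has squared length at most $\frac1{100}$, so
$$\mu\Big[\Big(\sum_vF_v\Big)^2\Big]\ge\Big(1-\frac2{10}-\frac2{100}\Big)\sum_v\mu[F_v^2].$$
Hence the positive semidefinite operator $\mathcal Lf=\sum_vF_v$ satisfies $\mathcal L^2\succeq\frac12\mathcal L$. Its kernel consists of the constants, and its other eigenvalues are at least $\frac12$. ■

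## 4 Temporal without Spatial Mixing: The Homogeneous Case

In this section we prove Theorem 2.4. We first find a tree in $G$, inside a region whose sites can be told apart from the boundary. We then define a system that reads instructions from the boundary, and verify the two parts of the theorem.

### 4.1 A Tree the Boundary Can Describe

Extracting a branching tree from exponential growth follows Lyons [17]. Properties (iii) and (iv) below are what homogeneous potentials additionally require. By *$\Psi$-distance* we mean distance in the subgraph induced by $\Psi$.

**Lemma 4.1.** *There are integers $R,D$ such that, for every $N\ge1$, there are a finite set $\Psi$ and a rooted tree whose vertices, called* terminals, *are sites of $\Psi$, with the following properties.*

(i) *Each terminal has at most $D$ children, all within $\Psi$-distance $R$ of it. Every leaf is at distance at least $N$ in $G$ from the root $o$.*

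(ii) *If a terminal $x$ has depth $|x|$ and has $\ell(x)$ leaves at or below it, then $\ell(x)\le2^{-16|x|}\ell(o)$.*

(iii) *Each terminal has a neighbor outside $\Psi$, its* beacon, *which has no other neighbor in $\Psi$.*

(iv) *For each $y\in\Psi$ there are terminals $x,x'$ and integers $i,i'\ge0$ with $i+i'\le R$, such that $y$ is the only site at $\Psi$-distance $i$ from $x$ and $i'$ from $x'$.*

**Proof:** Sphere sizes are submultiplicative, so there is $\lambda>1$ such that every sphere of radius $t$ has at least $\lambda^t$ sites. Fix $\rho\ge2$ such that balls of radius $\rho$ have more than $(\Delta+1)(2\rho+3)$ sites. Color $G$ with $C$ colors so that sites of equal color are more than $10\rho$ apart. Fix $r>10\rho$ with $\lambda^r\ge2^{17}C$, and put $D=\Delta^r$ and $R=r+2\rho$.

Take a breadth-first spanning tree and a large integer $t$. Classify the sites at depth $tr$ by the colors of their ancestors at depths $r,2r,\dots,tr$. Some class has at least $2^{17t}$ members. Let $\mathcal T$ be the union of the tree paths to them, and call its sites at depth $jr$ the *nodes of level $j$*, for $1\le j\le t$. Any two nodes are more than $10\rho$ apart.

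For a node $y$, let $y^-$ be its ancestor $2\rho$ steps up. A site of $\mathcal T$ within distance $\rho+1$ of $y^-$ has a descendant node on the level of $y$. That node is within $6\rho+2$ of $y$, so it is $y$. Hence there are at most $2\rho+3$ such sites. By the choice of $\rho$, some site $z$ within distance $\rho$ of $y^-$ is at distance at least $2$ from $\mathcal T$.

Add to $\mathcal T$ a geodesic from $y^-$ to $z$, omitting $z$. Its last site is the terminal of $y$, and $z$ is its beacon. Doing this for all nodes gives a set $\Psi_0$. Geodesics belonging to different nodes are more than $4\rho$ apart, so (iii) holds in $\Psi_0$. The terminals of a node and of its parent node are within $\Psi_0$-distance $R$.

Let $\ell(y)$ count the level-$t$ nodes at or below $y$. Choose a node maximizing $2^{16j}\ell(y)$, where $j$ is its level, and keep only the terminals of this node and its descendants. This gives (ii). The maximum is at least $2^{17t}/D$, as one sees on level 1, and at most $2^{16t}D^{t-j}$. So $t-j\to\infty$ with $t$, which gives (i).

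Finally, let $\Psi\subseteq\Psi_0$ be minimal subject to containing these terminals and joining each non-root terminal to its parent by a path of length at most $R$. Properties (i)–(iii) persist. If $y$ is a terminal, (iv) holds with $x=x'=y$. Otherwise, by minimality, $y$ lies on every such path from some terminal $x$ to its parent $x'$. Let $i,i'$ be its $\Psi$-distances from them. If another site $y'$ had the same two distances, shortest paths from $x$ to $y'$ and from $y'$ to $x'$ would avoid $y$ and have total length at most $R$. This is a contradiction. ■

### 4.2 The System

Fix $M$ such that $G$ has an $M$-coloring in which sites of equal color are more than $4R$ apart. From now on, color refers to this coloring. A *role* is a pair $(c,j)\in\{1,\dots,M\}\times\{0,\dots,R\}$, and roles $(c,0)$ are *heads*. An *instruction* consists of:

- a set of *claimed* roles, at most one of which is a head;
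- a weight $w(c,j)\in\frac1{16D}\mathbb Z_{\ge0}$ for each role, with $\sum w(c,j)^2\le\frac1{64}$.

The *empty* instruction claims nothing. A *table* is a partial map from $\{1,\dots,M\}\times\{0,\dots,R\}^2$ to instructions. A *message* is a color together with a table.

A spin consists of a *label* and, for each role, a *register* $s(c,j)\in\{\pm1\}$.

**Labels.** A label records what a site sees around it, as in computation on anonymous networks [2]. Let $A_0$ consist of all messages and two further symbols, *blank* and *wall*. Put $m=R+2$ and
$$A_j=A_{j-1}\times\{0,\dots,\Delta\}^{A_{j-1}}\qquad(1\le j\le m).$$
A label is an element $a=(a_0,n_1,\dots,n_m)$ of $A_m$, with truncations $a_j=(a_0,n_1,\dots,n_j)$. Let $N_j(v)$ be the vector that counts the neighbors of $v$ according to their truncation $a_{j-1}$. Given any $\Psi$ and $\tau$, the *canonical labeling* is defined, by induction on $j$, by requiring $a_0=\text{blank}$ and $n_j=N_j$ throughout $\Psi$.

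**Reading an instruction.** Define sets of messages $Z_0,\dots,Z_R$, where $Z_i$ depends only on $a_{i+1}$. They are empty if $a_0$ is not blank. Otherwise $Z_0$ is the set of messages counted by $n_1$, and $Z_i$ is the union of $Z_{i-1}(b)$ over the truncations $b$ counted by $n_{i+1}$. A message is *seen at distance $i$* if $i$ is the least index for which it lies in $Z_i$.

An entry with key $(c',i,i')$ in the table of a message *matches* if that message is seen at distance $i$ and a message of color $c'$ is seen at distance $i'$. If exactly one entry matches, it is the instruction of the label. Otherwise the instruction is empty.

The instruction depends only on $a_{m-1}$, so $n_m$ reports how many neighbors claim each role. A claimed role $(c,j)$ is *active* if, according to $n_m$, at most one neighbor claims $(c,j-1)$ and at most one claims $(c,j+1)$. It is *final* if in addition $j\ge1$ and, according to $n_m$, no neighbor claims $(c,j+1)$.

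**Potentials.** Fix $J>0$ with $(\tanh J)^R\ge\frac12$. With constants $B_j$ to be chosen, and $|\cdot|$ the Euclidean norm, set
$$W=B_0\mathbf 1\{a_0\ne\text{blank}\}+\sum_{j=1}^mB_j|n_j|^2-s(\text{head})\sum_{(c,j)\text{ final}}w(c,j)s(c,j),$$
where the last term is omitted if there is no active head. For two spins $(a,s)$ and $(a',s')$, set
$$U=-2\sum_{j=1}^mB_j\big(n_j(a'_{j-1})+n'_j(a_{j-1})\big)-J\sum s(c,j)s'(c,j').$$
The last sum is over roles $(c,j)$ active in $a$ and $(c,j')$ active in $a'$ with $|j-j'|=1$. We call its terms *links*. The potential $U$ is symmetric.

We describe a labeling of $\Psi$ by *error variables*
$$e_0(v)=a_0(v),\qquad e_j(v)=n_j(v)-N_j(v)\bmod(\Delta+1),$$
regarding blank as zero. Reconstructing the labels in order of $j$ shows that this change of variables is a bijection. The label at $v$ depends only on the error variables within distance $m$ of $v$, and it is canonical when they vanish.

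**Lemma 4.2.** *For every $\delta>0$ the $B_j$ can be chosen so that, on every graph of maximum degree at most $\Delta$ and for all $\Psi,\tau$, each error variable is nonzero with probability at most $\delta$ conditionally on all other error variables and all registers.*

**Proof:** After completing squares, the part of the Hamiltonian containing $B_j$, for $j\ge1$, is
$$B_j\sum_{v\in\Psi}|n_j(v)-N_j(v)|^2+B_jQ_j,$$
where $Q_j$ is a sum of bounded local functions of the truncations $a_{j-1}$.

Reset a nonzero $e_j(v)$ to zero, where $0\le j\le m$. The terms containing $B_i$ with $i<j$ do not change, and the part containing $B_j$ falls by at least $B_j$. Only boundedly many labels change, so the remaining terms change by at most $C(1+B_{j+1}+\dots+B_m)$, with $C$ independent of the $B_i$. Choose $B_m,B_{m-1},\dots,B_0$ successively large. ■

### 4.3 Temporal Mixing

**Proof of Theorem 2.4(a):** Fix a graph of maximum degree at most $\Delta$, and any $\Psi,\tau$. Under the canonical labeling the counts $n_m$ are correct on $\Psi$. The links therefore partition the registers in $\Psi$ into paths along which $j$ increases. We call these paths *wires*, allowing single registers. A wire has at most $R+1$ registers, at most one head and at most one final register.

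For distinct wires $P,P'$, let $w_{PP'}$ be the weight coupling the final register of $P$ to the head of $P'$, or zero if there is none. Each row of this matrix has at most one nonzero entry, so the columns are orthogonal. Each column has length at most $\frac18$. Hence $\bar w=w+w^{\mathsf T}$ has norm at most $\frac14$. With canonical labels, changing $P'$ changes the energy of $P$ by a function of oscillation at most $4\bar w_{PP'}$. It therefore changes the conditional law of $P$ by at most $\bar w_{PP'}$ in total variation.

Regard these wires and the error variables as the variables of the system. Each error variable forms a block. Each wire forms a block together with all error variables within distance $m+1$ of its sites. By locality, there are a constant $K$, independent of $\delta$, and a symmetric relation *near* with the following properties:

- each block has at most $K$ variables;
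- each variable lies in at most $K$ blocks and is near at most $K$ variables;
- the conditional law of a block containing the variable $i$ depends only on variables near $i$.

By Lemma 4.2, the conditional law of a wire's block is within $K\delta$ of the law in which its error variables vanish and the wire is sampled with canonical labels.

Run two copies of the dynamics that resamples each block at rate one, coupling each update optimally. If no variable near $i$ disagrees, an update of a block containing $i$ leaves $i$ in agreement. Otherwise an updated error variable disagrees with probability at most $2\delta$. An updated wire $P$ disagrees with probability at most $2K\delta+\sum\bar w_{PP'}$, the sum being over disagreeing wires $P'$.

Extend $\bar w$ by zero to the error variables. The disagreement probabilities $p_i(t)$ then satisfy
$$p_i'\le-p_i+\sum_j\bar w_{ij}p_j+2K\delta\sum_{j\text{ near }i}p_j.$$
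As in [13], we use the Euclidean norm. If $2K^2\delta\le\frac14$, then $\frac d{dt}|p|^2\le-|p|^2$. The two copies thus coalesce at exponential rate at least $\frac12$, so this reversible dynamics has spectral gap at least $\frac12$:
$$\mathrm{Var}_\mu f\le2\sum_{\text{blocks }B}\mu[\mathrm{Var}_Bf],\qquad\mu=\mu_\Psi^\tau.$$
Each block affects boundedly many spins, and each spin is affected by boundedly many blocks. This gives (1), and Lemma 3.2 applies. ■

### 4.4 Failure of Spatial Mixing

**Proof of Theorem 2.4(b):** Take $\Psi$ and the tree from Lemma 4.1. Write $c(x)$ for the color of a terminal $x$ and $\hat x$ for its parent. For $x\ne o$, choose a shortest path $x=y_0,\dots,y_l=\hat x$ in $\Psi$. We want $y_j$ to claim the role $(c(x),j)$, and $\hat x$ to give the role $(c(x),l)$ the weight
$$w_x=\frac1{16D}\Big\lfloor2D\sqrt{\ell(x)/\ell(\hat x)}\Big\rfloor.$$
The root also claims $(c(o),0)$, and all other weights are zero. Since $\ell$ is additive over children, this specifies a legitimate instruction for every site of $\Psi$.

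For each $y\in\Psi$ choose $x,x',i,i'$ as in (iv), and enter the instruction of $y$ in a table belonging to $x$, under the key $(c(x'),i,i')$. At the beacon of each terminal $x$, let $a_0$ be the message formed by $c(x)$ and this table. At all other sites outside $\Psi$, let $a_0$ be wall. The remaining coordinates outside $\Psi$ are arbitrary, since these sites claim no role.

By (iii), under the canonical labeling a site sees exactly the messages of the terminals within $\Psi$-distance $R$, each at its $\Psi$-distance. By (iv) and the separation of equal colors, its own entry is the only one that matches. Every site therefore receives the intended instruction. Paths of equal color are not adjacent, so every claimed role is active and the last role on each path is final.

Now remove the leaves from $\Psi$. Fix each leaf to its canonical label, with all its registers $+1$ in $\tau^+$ and all $-1$ in $\tau^-$. The canonical labeling of the remaining sites is unchanged. No other boundary register enters the Hamiltonian, so negating all registers exchanges the two Gibbs distributions. It suffices to show that the register $(c(o),0)$ at $o$ has mean at least $\frac12$ under $\tau^+$.

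Call the tree edge $x\hat x$ *intact* if all error variables within distance $m$ of its path vanish. Its links and its weight are then as intended. By Lemma 4.2, the indicators of nonzero errors are dominated by independent Bernoulli($\delta$) variables. For some constant $K'$, each edge involves at most $K'$ of them, and each of them concerns at most $K'$ edges. Write each as a product of $K'$ independent Bernoulli($\delta^{1/K'}$) variables, and assign different factors to different edges. It follows that, for small $\delta$, the intact edges dominate independent percolation of density $\frac12$.

Given the labels, the registers form a ferromagnetic Ising model with plus boundary condition. The mean of a register is the probability that it is joined to the boundary in the random-cluster representation. That representation dominates the percolation that keeps a coupling of strength $w$ with probability $\tanh w$ [12, Chapters 1 and 3].

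The mean we seek is therefore at least the probability that $o$ is joined to a leaf when the tree edges are open independently with probabilities
$$w_x/8\le\tfrac12(\tanh J)^R\tanh w_x.$$
(If a chosen path passes through a leaf, the boundary is only reached sooner.)

We estimate this probability by a flow argument, in the spirit of [16]. Let $\theta(x)$ be the probability that $x$ is joined to a leaf at or below it. Put $g(x)=2^{8|x|}\sqrt{\ell(x)/\ell(o)}$, which is at most 1 by (ii). We claim that $\theta\ge g/2$. This holds at the leaves. If it holds at the children $x$ of $y$, then
$$\sum_x\frac{w_x}8\theta(x)\ \ge\ 16\,g(y)\sum_xw_x\sqrt{\frac{\ell(x)}{\ell(y)}}\ \ge\ 16\,g(y)\Big(\frac18-\frac1{16}\Big)=g(y).$$
Hence $\theta(y)\ge1-e^{-g(y)}\ge g(y)/2$. In particular $\theta(o)\ge\frac12$. No parameter of the system depends on $N$, so the proof is complete. ■

## 5 Temporal Mixing without Uniqueness: The Invariant Case

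In this section we prove Theorem 2.5. There is now no nearby boundary to describe the tree. Instead, an occupied site pays a cost, points to one other site, and is rewarded if many sites support it. No finite set of sites can profit from this arrangement, but an infinite tree can, much as in the Ponzi schemes of Block and Weinberger [6]. We first build a finite-range system and then make it nearest-neighbor.

**Proof of Theorem 2.5:** Let $L$ be an integer Lipschitz constant for the binary tree, and let $k=2^r$ be large. Let $A$ be the set of non-identity group elements of length at most $Lr$. Put $D=|A|$, so that $D\le k^{O(1)}$, and put $\kappa=k^{1/4}$. Choose a prime $p\in[D,2D]$ and an injection $a\mapsto\bar a$ from $A$ to $\mathbb F_p$.

Each site has a *core spin* in $\Sigma=\{0\}\cup(A\times\mathbb F_p)$. A site $u$ with spin $(a,s)$ *points to* $v=ua^{-1}$. It *supports* $v$ if, in addition, $v$ has a spin $(b,t)$ with $s=\bar b\bar a+t$. In other words, the spin of $v$ is read as a line in $\mathbb F_p^2$ and the spin of $u$ as a point on it.

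Let $n_v$ and $m_v$ be the numbers of sites that point to $v$ and that support $v$. The finite-range system has weight $\exp\sum_v\Phi_v(x)$, where
$$\Phi_v(x)=\kappa\Big(\frac{m_v}{n_v+k}-\frac14\Big)\mathbf 1\{x_v\neq0\}.$$
We call the spins $x_{va}$, $a\in A$, the *inputs* of $\Phi_v$.

Take one vertex of the binary tree at depth $r$, together with its descendants at depths divisible by $r$. Let $T$ be their image in the group, and $o$ the image of the top vertex. Each $v\in T$ has $k$ children in $vA$, and the parent of $o$ is outside $T$. Define a configuration $\xi$ as follows. It is zero outside $T$. The site $o$ has any spin pointing to its parent. Every other site of $T$ has the unique spin that supports its parent.

We use two claims, proved below.

**Claim 1.** *Let $\zeta$ be $\xi$ or the zero configuration, and let $k\ge24$. If $x$ differs from $\zeta$ exactly on a finite set $F$, then $\sum_v(\Phi_v(x)-\Phi_v(\zeta))\le-\kappa|F|/8$.*

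**Claim 2.** *Let $\Psi$ be finite. For each $v\in\Psi$, obtain $\Phi'_v$ from $\Phi_v$ by freezing some inputs, including all those outside $\Psi$, at arbitrary values that may depend on $v$. For $\Phi=\sum_{v\in\Psi}\Phi'_v$, the matrix of Lemma 3.3 has norm at most $2k^{-1/4}$ in every configuration.*

*The nearest-neighbor system.* For each $a\in A$ fix a geodesic from $a$ to the identity. Its translate by $v$ is a path $va=y_0,\dots,y_l=v$. Place a $\Sigma$-valued copy variable at each of $y_1,\dots,y_l$, forming a chain that starts with the core spin $x_{va}$. Give consecutive variables weight $1-\delta$ if they agree and $\delta/(|\Sigma|-1)$ otherwise. At $v$, use the weight $e^{\Phi_v}$ with each input replaced by the last variable of its chain.

Every site carries one copy variable for each $a\in A$ and each position $1,\dots,l$ on its geodesic. So this is an invariant nearest-neighbor system with finite potentials. Call the copy variables on the chains ending at $v$ the *bundle* of $v$. Given the core spins, the bundles are independent.

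*Temporal mixing.* Fix $\Psi,\tau$ and sum over the bundles. For $v\notin\Psi$, each chain ending at $v$ contributes a function of at most one core spin.

Now let $v\in\Psi$. The chain weights are transition probabilities, so a chain lying entirely in $\Psi$ delivers its core spin with probability $1-O(\delta)$. Any other chain delivers its last fixed value with probability $1-O(\delta)$, and its earlier part contributes a function of at most one core spin. The law of the core spins is therefore proportional to
$$\exp\Big(\sum_{v\in\Psi}\big(\Phi'_v(x)+\varepsilon_v(x)+\varphi_v(x_v)\big)\Big).$$
Here $\Phi'_v$ is as in Claim 2, $\varepsilon_v$ depends only on the arguments of $\Phi_v$, and $|\varepsilon_v|\le\eta$. For fixed $k$, we have $\eta\to0$ as $\delta\to0$, uniformly in $\Psi,\tau$.

The single-site terms $\varphi_v$ do not affect $h_{uv}$. The $\varepsilon_v$ add at most $4\eta(D+1)^2$ to the norm. Lemma 3.3 thus applies to the core spins once $k$ is large and then $\delta$ is small.

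Let $f=\sum_vf_v(\sigma_v)$, and write
$$\mathrm{Var}f=\mathrm E\,\mathrm{Var}(f\mid x)+\mathrm{Var}\,\mathrm E(f\mid x).$$
The first term is $O(\sum_v(\mathrm{osc}\,f_v)^2)$, by the Efron–Stein inequality for the independent bundles. So is the second, by Lemma 3.3, because each $\mathrm E(f_v\mid x)$ depends only on core spins within bounded distance of $v$. This proves (1), and Lemma 3.2 gives optimal temporal mixing.

*Non-uniqueness.* Let $\zeta$ be as in Claim 1. Fix the core spins to $\zeta$ outside a finite set $\Lambda\ni o$, and leave all copy variables free. The resulting measure has the Gibbs conditional distributions in every subset of $\Lambda$. Summing over the bundles changes each $\Phi_v$ by at most $\eta$. For small $\delta$, Claim 1 therefore remains true with $\kappa/10$ in place of $\kappa/8$.

Join two sites if both are arguments of some $\Phi_v$. This graph has degree at most $(D+1)^2$. If $x_o\ne\zeta_o$, let $F$ be the component of $o$ in $\{v:x_v\ne\zeta_v\}$. Resetting $F$ to $\zeta$ multiplies the weight by at least $e^{\kappa|F|/10}$. There are at most $(e(D+1)^2)^j$ connected sets of size $j$ containing $o$. Hence
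$$\Pr(x_o\ne\zeta_o)\le\sum_{j\ge1}\Big(e(D+1)^2|\Sigma|\,e^{-\kappa/10}\Big)^j\le\frac13$$
for large $k$, since $D$ and $|\Sigma|$ are polynomial in $k$.

Subsequential limits as $\Lambda$ exhausts the graph give a Gibbs measure for each choice of $\zeta$. The event $x_o=0$ has probability at least $\frac23$ under one and at most $\frac13$ under the other.

**Proof of Claim 1:** In each term $\Phi_v$, first change the spin at $v$ and then change the inputs. If $\zeta=0$, read $T$ as empty.

For $v\in F\cap T$, the first change lowers $\Phi_v$ from $\kappa/4$ to at most $0$, since two distinct lines share at most one point. For $v\in F\setminus T$, at most one site points to $v$ in $\zeta$, so $\Phi_v$ falls from $0$ to at most $\kappa(1/k-1/4)$.

Changing one input changes a term by at most $\kappa/k$. A site of $F$ matters as an input only where it points in $x$ or in $\zeta$, hence in at most two terms. The total change is at most $-\kappa|F|(1/4-3/k)\le-\kappa|F|/8$. □

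**Proof of Claim 2:** Fix $x$. Let $n_v$ and $m_v$ include the frozen inputs, and put $N=n_v+k$. Write $u\to v$ if $u$ is an unfrozen input of $\Phi'_v$ that points to $v$. Each $u$ has at most one such $v$. Replacing $x_u$ by $0$ changes $\Phi'_v$ only if $u=v$ or $u\to v$.

A term with $x_v=0$ contributes nothing. Otherwise, let $\iota_u$ be the indicator that $u$ supports $v$. If $u\to v$, the contribution of $\Phi'_v$ to $h_{uv}$ has absolute value
$$\kappa\Big|\frac{m_v}N-\frac{m_v-\iota_u}{N-1}\Big|\le\frac\kappa N.$$
If $u\to v$ and $u'\to v$ with $u\ne u'$, its contribution to $h_{uu'}$ has absolute value
$$\kappa\,\frac{|2m_v-(\iota_u+\iota_{u'})N|}{N(N-1)(N-2)}\le\frac{4\kappa}{N^2}.$$

So $(|h_{uv}|)$ is bounded entrywise by $H_1+H_1^{\mathsf T}+H_2$, where $H_1$ and $H_2$ contain these two kinds of bound. The columns of $H_1$ have disjoint supports, and $H_2$ is block diagonal. Consequently
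$$\|H_1\|\le\max_{j\ge0}\frac{\kappa\sqrt j}{j+k}=\frac\kappa{2\sqrt k},\qquad\|H_2\|\le\max_{j\ge0}\frac{4\kappa j}{(j+k)^2}=\frac\kappa k.$$
The claim follows. □

This proves Theorem 2.5. ■

**Remark:** On an amenable group, the two Gibbs measures above cannot both be translation-invariant. The argument is essentially that of [8]. For any invariant system, optimal temporal mixing gives a spectral gap, hence (1), hence a uniform logarithmic Sobolev inequality. The sum of the translates of a local function over $\Psi$ then has Gaussian concentration on the scale $\sqrt{|\Psi|}$.

Changing $\tau$ changes probabilities by at most a factor $e^{O(|\partial\Psi|)}$, where $\partial\Psi$ is the outer boundary. It therefore changes the mean of this sum by $O(\sqrt{|\Psi||\partial\Psi|})$, which is $o(|\Psi|)$ along Følner sets. So all invariant Gibbs measures coincide. Amenability thus gives uniqueness among invariant measures, and Theorem 2.5 shows that it need not give uniqueness among all measures.
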